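# Traps of Networked Policy Gradient Play in Markov Potential Games: Four Neighbors Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether networked policy gradient play ends at an equilibrium of the underlying Markov potential game. In this scheme, each agent multiplies the parameters it receives from others by coefficients of its own. Existing guarantees say that the gradient with respect to the parameters vanishes. We show that the policies can still stall far from equilibrium. With the averaging policies of Aydın and Eksin, $N$ agents can miss the unique equilibrium of a strongly concave game with probability at least $1-2^{-N}-\delta$, for any $\delta>0$. In general, the outcome depends on a network invariant $\beta$ that is computable by convex programming. Play with small weight decay reaches a nearly stationary policy in every game if and only if $\beta<1/2$. This holds whenever each agent reads four parameters separately, and it can fail with three. With two, it holds exactly when an associated graph has vector chromatic number below three. For $\beta>1/2$, traps also exist without weight decay, even when all saddles are strict and all strict superlevel sets are connected.

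**Keywords:** Game theory, reinforcement learning, nonconvex optimization

## 1. Introduction

Markov potential games are a class of multi-agent reinforcement learning problems in which gradient play ascends a single function. Aydın and Eksin (2023) introduced networked policies for these games. An agent's policy depends on the parameters of other agents, which it learns over a communication network. In their example, agent $i$ responds to a state $s$ through the score $x_is+b_i\bar x_{-i}$, where $\bar x_{-i}$ is the average slope of the other agents. Their convergence theorem states that the gradient of the potential with respect to the parameters tends to zero. Rewards, however, depend on the products $b_i\bar x_{-i}$, and a small gradient in the factors need not mean a small gradient in the products. In this study, we ask which patterns of reading other agents' parameters lead to a stationary policy.

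We answer with an invariant $\beta$ that measures how well vectors assigned to the parameters can cancel within every agent's reading set. If $\beta<1/2$, play with weight decay $\epsilon$ converges from almost every initial point to an $O(\epsilon^{1/4})$-stationary policy. If $\beta\ge1/2$, this fails in a strongly concave quadratic game. If $\beta>1/2$, the failure is robust and also occurs without weight decay (Theorem 9). The result relies on a second-order inequality (Lemma 5) and on two dual descriptions of $\beta$ (Lemmas 6 and 7). We then show that the averaging policies fail with high probability (Theorem 12), and that four is the smallest number of separately read neighbors that is safe on every network (Proposition 13).

For independent policies, gradient play is known to approach Nash equilibria (Leonardos et al. (2021); Zhang et al. (2021); Ding et al. (2022)). For networked policies, the strongest guarantee we know is almost sure stationarity in the parameters over time-varying networks (Aydın and Eksin (2024)). Our positive result concerns the policies themselves. In optimization, Levin et al. (2025) characterize when a parametrization maps second-order stationary points to stationary points. Our parametrizations have this property, and their traps lie at infinity. Escape to infinity has been explained by spurious valleys and setwise local optima (Venturi et al. (2019); Le et al. (2023); Josz and Li (2023)), and it occurs along flat channels in neural networks (Martinelli et al. (2025)). The sign obstruction in Theorem 12 is of the valley type and resembles the rank-one completion example of Josz and Li (2023). The traps with two or three neighbors are different, since the landscape has no spurious valley (Proposition 11). We borrow the no-trapping principle of Earnshaw (1842) and the vector colorings of Karger et al. (1998). The use of the objective times a power of the radius to control a gradient flow comes from Kurdyka et al. (2000).

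## 2. Markov Potential Games

Agents $\mathcal N=\{1,\dots,N\}$ play a Markov game with rewards $r_i$, discount rate $\gamma\in(0,1)$, and a fixed initial distribution. Agent $i$ draws its action from $\pi_i(\cdot\,|\,s;z_i)$, where $z_i=(x_i,c_i)\in\mathbb R^{d_i}\times\mathbb R$. We think of $x_i$ as a slope and of $c_i$ as an intercept. We call $z=(x,c)\in\mathbb R^n\times\mathbb R^N$ the joint policy, where $n=\sum_id_i$. The value of agent $i$ is $V_i(z)=\mathbb E\sum_{t\ge0}\gamma^tr_i(s_t,a_t)$.

**Definition 1 (Potential and Stationary Policies)** *The game has potential $U\in C^2$ if $V_i(z_i',z_{-i})-V_i(z)=U(z_i',z_{-i})-U(z)$ for all $i$, $z$ and $z_i'$. A joint policy is stationary if $\nabla U(z)=0$.*

A joint policy is a Nash equilibrium (NE) if no agent gains by changing its own $z_i$. Every NE is stationary, and the converse holds for concave $U$. Our main counterexamples come from the following family, which we call *quadratic games*.

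**Lemma 2 (Quadratic Games)** *For any $z^*=(x^*,c^*)$ and positive definite $A$ and $D$, there is a finite-state common-reward game with Gaussian policies whose potential is, up to a constant,*
$$U(z)=-\tfrac12(x-x^*)^TA(x-x^*)-\tfrac12(c-c^*)^TD(c-c^*).$$

**Proof** Let the states $s=(s^1,\dots,s^N)\in\mathbb R^n$ be i.i.d. With probability $1/2$, set $s=0$. Otherwise, draw $s$ from a finite symmetric set of nonzero vectors with second moment matrix $A/\tau$, where $\tau>0$ satisfies $D\succ\tau\mathbf 1\mathbf 1^T$. Let $a_i\sim\mathrm{Normal}(\langle x_i,s^i\rangle+c_i,1)$ and $e_i=a_i-\langle x_i^*,s^i\rangle-c_i^*$. The reward is $-(1-\gamma)e^T(D-\tau\mathbf 1\mathbf 1^T)e$ at $s=0$, and $-(1-\gamma)\tau(\mathbf 1^Te)^2$ elsewhere. Taking expectations gives the formula. ■

In a quadratic game, $z^*$ is the unique NE. Independent gradient play $\dot z=\nabla U(z)$ converges to it exponentially from every initial point.

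## 3. Policy Gradient Play with Networked Policies

**Definition 3 (Networked Policy Class)** *A networked policy class consists of an invertible $n\times n$ matrix $M$ and nonempty reading sets $S_i\subseteq\{1,\dots,n\}$. The signals are $y=Mx$. Agent $i$ controls $\theta_i=(x_i,b_i)$ with $b_i\in\mathbb R^{S_i}$, and its intercept is*
$$c_i=\langle b_i,y_{S_i}\rangle. \tag{1}$$

Two cases with scalar slopes are of particular interest.

- The *averaging class* is the one in equation (22) of Aydın and Eksin (2023). It has $M=(\mathbf 1\mathbf 1^T-I)/(N-1)$ and $S_i=\{i\}$, so that $y_i=\bar x_{-i}$.
- The *neighbor class* of a graph has $M=I$, and $S_i$ is the set of neighbors of $i$. Each neighbor gets its own coefficient.

Every class represents all joint policies with $y_{S_i}\ne0$ for all $i$. These are dense, so the failures below do not come from a lack of expressiveness.

Let $z(\theta)$ be the joint policy given by (1). Put $u_i(\theta)=V_i(z(\theta))$ and $u(\theta)=U(z(\theta))$.

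**Assumption 1** *For every agent, $\nabla_{\theta_i}u_i=\nabla_{\theta_i}u$.*

This is the differentiable potential condition of Aydın and Eksin (2023), and it holds in every common-reward game. We allow each agent a weight decay $\epsilon\ge0$ on its coefficients $b_i$. The mean dynamics of policy gradient play are then
$$\dot\theta=\nabla u_\epsilon(\theta),\qquad u_\epsilon(\theta)=u(\theta)-\tfrac\epsilon2\|b\|^2. \tag{2}$$
The original scheme has $\epsilon=0$. We analyze (2), and return to sampling and consensus errors in Section 4.

In the proofs, we write policies in the coordinates $z=(y,c)$ and set
$$f(y,c)=-U(M^{-1}y,c),\qquad \lambda_i=\partial f/\partial c_i,\qquad F_\epsilon(y,b)=-u_\epsilon(\theta).$$
The first derivatives are
$$\partial_{y_j}F_\epsilon=\partial_{y_j}f+\sum_{i:\,j\in S_i}\lambda_ib_{ij},\qquad \nabla_{b_i}F_\epsilon=\lambda_iy_{S_i}+\epsilon b_i. \tag{3}$$
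The second derivative of $F_\epsilon$ in a direction $(\xi,\omega)$ is
$$\nabla^2f[(\xi,\zeta)]+\sum_i\big(2\lambda_i\langle\omega_i,\xi_{S_i}\rangle+\epsilon\|\omega_i\|^2\big),\qquad \zeta_i=\langle\omega_i,y_{S_i}\rangle+\langle b_i,\xi_{S_i}\rangle, \tag{4}$$
where $\nabla^2f[\cdot]$ is the Hessian quadratic form. A stationary point of $u_\epsilon$ is a *strict saddle* if (4) is negative in some direction. Otherwise it is *second-order stationary*.

We use two standard facts.

- **(F1)** A bounded gradient trajectory of a real analytic function converges to a stationary point (Łojasiewicz (1984)).
- **(F2)** For gradient ascent flow on a $C^2$ function that is bounded above, the initial points that converge to strict saddles form a null set (Lee et al. (2019), applied to the time-one map).

## 4. Convergence of Networked Policy Gradient Play to Stationary Policies

The positive result uses the following regularity condition. It does not require concavity.

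**Assumption 2** *The potential $U$ is real analytic, and $\{U\ge U_0\}$ is nonempty and compact for a given level $U_0$.*

**Definition 4 (Imbalance)** *The imbalance of a networked policy class is*
$$\beta=\inf_{v_1,\dots,v_n\in\mathbb R^n\setminus\{0\}}\ \max_{i\in\mathcal N}\ \frac{\|\sum_{j\in S_i}v_j\|}{\sum_{j\in S_i}\|v_j\|}. \tag{5}$$

The following picture motivates the lemmas. The cheapest $b_i$ that produces an intercept $c_i$ costs $\epsilon c_i^2/(2\|y_{S_i}\|^2)$. Each subspace $\{y_{S_i}=0\}$ therefore repels the policy, and several such subspaces may form a cage. In $\mathbb R^k$, the Laplacian of $\|y\|^{-2}$ is $(8-2k)\|y\|^{-4}$. As in Earnshaw's theorem, we expect no stable cage when $k\ge4$.

Let $\hat y_i=y_{S_i}/\|y_{S_i}\|$, with $\hat y_i=0$ if $y_{S_i}=0$, and define
$$q_i(y;\xi)=\|\xi_{S_i}\|^2-4\langle\hat y_i,\xi_{S_i}\rangle^2.$$
The Hessian form of $\frac12\|y_{S_i}\|^{-2}$ is $-q_i(y;\xi)/\|y_{S_i}\|^4$.

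**Lemma 5 (Second-Order Inequality)** *Let $\epsilon>0$. At a second-order stationary point of $u_\epsilon$ where $\nabla^2_{yy}f\preceq LI$,*
$$\sum_i\lambda_i^2\,q_i(y;\xi)\le\epsilon L\|\xi\|^2\quad\text{for all }\xi\in\mathbb R^n.$$

**Proof** By (3), $b_i=-\lambda_iy_{S_i}/\epsilon$. In (4), choose
$$\omega_i=-\frac{\lambda_i}{\epsilon}\big(\xi_{S_i}-2\langle\hat y_i,\xi_{S_i}\rangle\hat y_i\big).$$
Then $\zeta_i=0$ and $\|\omega_i\|=|\lambda_i|\|\xi_{S_i}\|/\epsilon$. Hence (4) equals $\xi^T\nabla^2_{yy}f\,\xi-\epsilon^{-1}\sum_i\lambda_i^2q_i(y;\xi)$, and this must be nonnegative. ■

The forms $q_i$ are usually indefinite, so it is not clear that this inequality bounds $\lambda$. The next two lemmas show that it does so exactly when $\beta<1/2$.

**Lemma 6 (Bounded Weights)** *Suppose $\beta<1/2$. Let $y\in\mathbb R^n$ and $m_i\ge0$ satisfy $\sum_im_iq_i(y;\xi)\le\|\xi\|^2$ for all $\xi$. Then $\sum_im_i\le K$, where*
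$$K=\tfrac13\Big(1+\frac3{1-4\beta^2}\Big)^n.$$
*If $|S_i|\ge4$ for all $i$, one can take $K=n^2$.*

**Lemma 7 (Dual Certificate)** *Suppose $\beta>0$. There are a nonempty set $\mathcal I\subseteq\mathcal N$, weights $m_i>0$ for $i\in\mathcal I$, and a vector $\bar y$ with positive entries indexed by $Z=\bigcup_{i\in\mathcal I}S_i$, such that*
$$-\sum_{i\in\mathcal I}m_iq_i(\bar y;\xi)\ge(4\beta^2-1)\sum_{i\in\mathcal I}m_i\|\xi_{S_i}\|^2\quad\text{for all }\xi\in\mathbb R^Z. \tag{6}$$

Both proofs are in Section 7. The next lemma shows that the same cages confine the dynamics when there is no weight decay.

**Lemma 8 (Traps at Infinity)** *Let $z^\circ=(y^\circ,c^\circ)$ be a policy with $\nabla^2f(z^\circ)\succ0$ and with $Z=\{j:y_j^\circ=0\}$ nonempty. Suppose that all first derivatives of $f$ vanish at $z^\circ$ except for $g=\nabla_{y_Z}f(z^\circ)$. Define*
$$P(y_Z)=\frac12\sum_{i:\,S_i\subseteq Z}\frac{(c_i^\circ)^2}{\|y_{S_i}\|^2},$$
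*and suppose that $\langle g,\cdot\rangle+P$ has a nondegenerate local minimum at a vector $\bar y$ with positive entries. Then $g\ne0$. Moreover, from a nonempty open set of initial points, (2) with $\epsilon=0$ satisfies*
$$z(\theta(t))\to z^\circ,\qquad\|b(t)\|\to\infty,\qquad\nabla u(\theta(t))\to0. \tag{7}$$

The proof is in Section 7. It shows that $(f-f(z^\circ))(1+\|b\|^2)^{1/2}$ can barely increase along the flow, whereas leaving the cage requires it to increase by a fixed factor. We now state the main result.

**Theorem 9** *Fix a networked policy class with imbalance $\beta$.*

**a)** *Let $\beta<1/2$, and suppose Assumptions 1 and 2 hold. There is a constant $C$ with the following property. For every $\epsilon\in(0,1]$ and almost every initial point with $u_\epsilon\ge U_0$, the flow (2) converges, and its limit policy satisfies*
$$\|\nabla U(z)\|\le C\epsilon^{1/4}.$$

**b)** *Let $\beta\ge1/2$. There are a quadratic game and a non-stationary policy $z^\circ$ such that, for all small $\epsilon>0$, $u_\epsilon$ has a nondegenerate local maximum $\theta_\epsilon$, and $z(\theta_\epsilon)\to z^\circ$ as $\epsilon\to0$. In particular, the conclusion of a) fails.*

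**c)** *Let $\beta>1/2$. In the same game with $\epsilon=0$, (7) holds on a nonempty open set of initial points. This remains true, with a nearby non-stationary limit, for every potential that is sufficiently $C^2$-close to $U$ near $z^\circ$.*

**Proof** *Part a).* The trajectory stays in the compact set $\{u_\epsilon\ge U_0\}$. By (F1) and (F2), almost every such trajectory converges to a second-order stationary point. Let $L>0$ bound $\|\nabla^2f\|$ on $\{U\ge U_0\}$. Lemmas 5 and 6, with $m_i=\lambda_i^2/(\epsilon L)$, bound $\|\lambda\|$ at this point. By (3),
$$\|\nabla_yf\|\le\|\lambda\|\|b\|,\qquad \epsilon\|b\|^2=-\langle\lambda,c\rangle\le\|\lambda\|\|c\|.$$
Therefore
$$\|\nabla_cf\|^2\le KL\epsilon,\qquad\|\nabla_yf\|^2\le\frac{\|\lambda\|^3\|c\|}{\epsilon}\le(KL)^{3/2}\|c\|\sqrt\epsilon. \tag{8}$$
Since $c$ is bounded on $\{U\ge U_0\}$, the claim follows.

*Part b).* Take $\mathcal I$, $m$, $Z$ and $\bar y$ from Lemma 7. For $j\in Z$, let $\Lambda_j=\sum_{i\in\mathcal I:\,j\in S_i}m_i>0$ and $g_j=\Lambda_j\bar y_j$. For $i\in\mathcal I$, let $D_i=\|\bar y_{S_i}\|^{-2}$ and $c_i^\circ=\sqrt{m_i}/D_i$. For other agents, let $D_i=1$ and $c_i^\circ=0$. By Lemma 2, there is a quadratic game with
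$$f=\sum_{j\in Z}\Big(g_jy_j+\frac52\Lambda_jy_j^2\Big)+\frac12\sum_{j\notin Z}(y_j-1)^2+\frac12\sum_iD_i(c_i-c_i^\circ)^2.$$
Let $y^\circ$ equal $0$ on $Z$ and $1$ elsewhere. The policy $z^\circ=(y^\circ,c^\circ)$ is not stationary, because $g\ne0$. By (6), the function $P$ of Lemma 8 satisfies
$$\nabla P(\bar y)=-g,\qquad\nabla^2P(\bar y)[\xi]=-\sum_{i\in\mathcal I}m_iq_i(\bar y;\xi)\ge(4\beta^2-1)\sum_{j\in Z}\Lambda_j\xi_j^2. \tag{9}$$

Where every $y_{S_i}$ is nonzero, write $b_i=c_iy_{S_i}/\|y_{S_i}\|^2+b_i^\perp$ with $b_i^\perp$ orthogonal to $y_{S_i}$. Then
$$F_\epsilon=H_\epsilon(y,c)+\frac\epsilon2\|b^\perp\|^2,\qquad H_\epsilon=f+\frac\epsilon2\sum_i\frac{c_i^2}{\|y_{S_i}\|^2}.$$
It suffices to find a nondegenerate local minimum of $H_\epsilon$.

For small $\eta>0$, let $\mu=\eta+O(\eta^2)$ solve $\mu(1-\mu)=\eta(1+5\eta)$. Set $\epsilon=\mu\eta^2/(1-\mu)$. Every small $\epsilon>0$ arises in this way. Consider the point with $y_Z=\eta\bar y$, $y_j=1$ off $Z$, and $c=(1-\mu)c^\circ$. For $i\in\mathcal I$ and $j\in Z$,
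$$\partial_{c_i}H_\epsilon=D_ic_i^\circ\Big(-\mu+\frac{\epsilon(1-\mu)}{\eta^2}\Big)=0,\qquad\partial_{y_j}H_\epsilon=g_j\Big(1+5\eta-\frac{\epsilon(1-\mu)^2}{\eta^3}\Big)=0.$$
The remaining first derivatives vanish as well.

We now bound the Hessian. The penalty terms with $i\notin\mathcal I$ are at their minimum, so their Hessians are positive semidefinite. For the sum of the other penalty terms, the $cc$ block is positive semidefinite, and so is the $yy$ block by (9). Keeping only their mixed terms gives
$$\nabla^2H_\epsilon[(\xi,\zeta)]\ge\sum_{i\in\mathcal I}\Big(5m_i\|\xi_{S_i}\|^2+D_i\zeta_i^2-\frac{4\mu}\eta\sqrt{m_iD_i}\,|\zeta_i|\,\|\xi_{S_i}\|\Big)+\sum_{j\notin Z}\xi_j^2+\sum_{i\notin\mathcal I}\zeta_i^2.$$
This is positive for $(\xi,\zeta)\ne0$ once $16(\mu/\eta)^2<20$, which holds for small $\eta$. The point tends to $z^\circ$ as $\eta\to0$. A nondegenerate local maximum of $u_\epsilon$ attracts an open set, so the conclusion of a) fails for any $U_0<U(z^\circ)$.

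*Part c).* For $\beta>1/2$, (9) shows that Lemma 8 applies to this game. After a small $C^2$ perturbation, the restriction of $f$ to $\{y_Z=0\}$ has a nearby minimum, at which $\nabla^2f\succ0$. The vectors $g$ and $c^\circ$ change little, so $\langle g,\cdot\rangle+P$ keeps a nondegenerate local minimum near $\bar y$. Lemma 8 applies again. ■

The exponent $1/4$ is optimal for every class. Take $f=\frac12\|y\|^2+\frac12\|c-\mathbf 1\|^2$. At a stationary point of $u_\epsilon$, (3) gives $\lambda_i^2\le\epsilon$ whenever $y_{S_i}\ne0$. Thus $|c_i|\le\|y\|^2/\sqrt\epsilon$ for all $i$, which forces $\|\nabla f\|\ge\epsilon^{1/4}/2$. In a typical strongly concave game, this bias can be removed by turning the decay off.

**Corollary 10** *In Theorem 9a), suppose that $U$ is strongly concave and that its maximizer $z^*$ has $y^*_{S_i}\ne0$ for all $i$. Let $\epsilon>0$ be small. For almost every initial point with $u_\epsilon\ge U_0$, setting the decay to zero at any sufficiently late time gives $z(\theta(t))\to z^*$.*

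**Proof** By Theorem 9a), the policy eventually lies in a sublevel set of $f$ on which every $\|y_{S_i}\|$ is bounded away from zero. It stays there after the switch. On this set, (3) gives $\|\nabla f\|\le C(1+\|b\|)\|\nabla u\|$. Since $\int\|\nabla u\|^2dt<\infty$, we have $\|b(t)\|=O(\sqrt t)$, and hence $\int\|\nabla f\|^2(1+t)^{-1}dt<\infty$. So $\liminf\|\nabla f\|=0$. As $f$ is strongly convex and decreases along the flow, it tends to its minimum. ■

The bound (8) also applies to sampled play. With unbiased gradient estimates, such as those of Zhang et al. (2020), the networked update has the form
$$\theta_{t+1}=\theta_t+\frac\alpha t\big(\nabla u_\epsilon(\theta_t)+\Delta_{t+1}+e_{t+1}\big),$$
where $e_t$ collects the consensus errors. Suppose that the $\Delta_t$ are bounded martingale differences with uniformly positive definite conditional covariance. Suppose also that $\sum_t\|e_t\|^2<\infty$, which holds at the $O(\log t/t)$ consensus rate of Aydın and Eksin (2023). If the iterates are bounded and the stationary points of $u_\epsilon$ are isolated, the iterates converge almost surely to one of them (Benaïm (1999)). For analytic $U$, this limit is almost surely not a strict saddle (Brandière and Duflo (1996)). When $\beta<1/2$, it then satisfies (8), with $L$ bounding the Hessian at the limit.

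Finally, the usual landscape tests do not detect the traps of Theorem 9c).

**Proposition 11** *Let $U$ be concave. Every stationary point of $u$ is a global maximum or a strict saddle. If $|S_i|\ge2$ for all $i$, every set $\{u>U_0\}$ is connected.*

**Proof** At a stationary point with $\lambda=0$, (3) gives $\nabla f=0$, so the point is a global maximum. If $\lambda_i\ne0$, then $y_{S_i}=0$, so $\zeta$ in (4) does not depend on $\omega_i$. For $\xi_{S_i}\ne0$, (4) is then a nonconstant affine function of $\omega_i$, and it takes negative values.

The set $\{U>U_0\}$ is open and convex. It remains connected after we remove the subspaces $\{y_{S_i}=0\}$, which have codimension at least two. The preimage of the remainder is a bundle of affine spaces over it, and is therefore connected. This preimage is dense in $\{u>U_0\}$. ■

## 5. Examples

We begin with the averaging class, which has $\beta=1$. Its traps can capture nearly all initial points.

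**Theorem 12** *Consider the averaging class with $N\ge2$. Fix $\delta>0$ and any distribution of $\theta(0)$ that has a density. There are a quadratic game and $\epsilon_0>0$ such that the following holds for all $\epsilon\in[0,\epsilon_0]$. With probability at least $1-2^{-N}-\delta$, the policy under (2) eventually stays bounded away from the unique NE.*

The proof is in Section 7. The agents learn their intercepts first, and this locks the sign of every average $\bar x_{-i}$. We next evaluate the criterion for larger reading sets.

The vector chromatic number $\chi_v$ of a graph is the least $k>1$ for which its vertices can be given unit vectors with inner product at most $-1/(k-1)$ across every edge.

**Proposition 13**

**a)** *If $|S_i|\ge4$ for all $i$, then $\beta<1/2$.*

**b)** *There is a connected undirected graph of minimum degree three whose neighbor class has $\beta>1/2$.*

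**c)** *If $|S_i|=2$ for all $i$, then $\beta<1/2$ if and only if the graph with edges $S_i$ has $\chi_v<3$.*

**Proof** a) Use the unit vertices of a regular simplex, whose pairwise inner products are negative. The ratio in (5) is then less than $|S_i|^{-1/2}\le1/2$.

b) Take ten hubs. For each triple $S$ of hubs, add one agent joined to those three. Each hub lies in 36 triples, and each pair of hubs lies in 8. For any vectors on the hubs,
$$\sum_S\Big\|\sum_{j\in S}v_j\Big\|^2=28\sum_j\|v_j\|^2+8\Big\|\sum_jv_j\Big\|^2,\qquad\sum_S\Big(\sum_{j\in S}\|v_j\|\Big)^2\le108\sum_j\|v_j\|^2.$$
Hence $\beta^2\ge28/108>1/4$.

c) The shortest convex combination of two unit vectors is their midpoint. Normalizing all $v_j$ therefore cannot increase any ratio in (5). It follows that $\beta^2=\frac12\big(1-\frac1{\chi_v-1}\big)$. ■

Consider the neighbor class of a ring. The sets $\{i-1,i+1\}$ form one $N$-cycle for odd $N$, two disjoint edges for $N=4$, and two $(N/2)$-cycles for even $N\ge6$. Bipartite graphs have $\chi_v=2$, and triangles have $\chi_v=3$. An odd cycle of length $\ell\ge5$ admits inner products $-\cos(\pi/\ell)<-1/2$. Thus the ring has $\beta<1/2$ exactly when $N\notin\{3,6\}$. In particular, Theorem 9a) applies to the five-agent ring of Aydın and Eksin (2023) once each agent gives its two neighbors separate coefficients.

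For a small explicit trap, take four hubs and six further agents, one joined to each pair of hubs. Use the neighbor class and $U(z)=-\frac12\|z-z^*\|^2$. Let $c^*=\mathbf 1$, and let $x^*$ equal $-1$ on the hubs and $1$ elsewhere. Obtain $z^\circ$ from $z^*$ by setting the hubs' slopes to zero. In Lemma 8,
$$g=\mathbf 1,\qquad P=\tfrac12\sum_{j<l}(y_j^2+y_l^2)^{-1},\qquad\bar y=(3/4)^{1/3}\mathbf 1.$$
The Hessian form of $P$ at $\bar y$ is a positive multiple of $\|\xi\|^2+2(\sum_j\xi_j)^2$. Hence, from an open set, play without decay converges to a policy at which each hub could gain $1/2$ by deviating. This happens although both conclusions of Proposition 11 hold.

Gaussian policies and unbounded rewards are not essential to Theorem 9c). Consider the truncated normal policies of Aydın and Eksin (2023), with location $\mathrm{sigmoid}(x_is+c_i)$. Take i.i.d. uniform states $s\in\{0,1\}$ and a common reward $\sum_i\phi_i(s,a_i)$. The $2N$ scores $x_is+c_i$ are linear coordinates for $z$. The first two derivatives of the density in the score equal the density times polynomials in $a_i$ of degrees one and two, so they are linearly independent. Bounded functions $\phi_i$ can therefore produce any gradient of $f$ at $z^\circ$ together with a positive definite Hessian. This is all that Lemma 8 requires of the game.

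## 6. Conclusion

Stationarity of the parameters does not certify the policies that networked agents play. For bilinear networked policies with small weight decay, we proved that play reaches nearly stationary policies in every game exactly when $\beta<1/2$. Giving each agent four separately weighted neighbors guarantees this on any network. For $\beta>1/2$, we also proved that the mean dynamics without decay have robust traps. We have not determined whether weight decay can be omitted altogether when $\beta\le1/2$.

## 7. Appendix

### 7.1. Proof of Lemma 6

Fix $\beta'\in(\beta,1/2)$ and nonzero vectors $v_j$ for which every ratio in (5) is at most $\beta'$. For $Z\subseteq\{1,\dots,n\}$ and $j\in Z$, define
$$T_Z=1+3\sum_{i:\,S_i\not\subseteq Z}m_i,\qquad\Lambda_j^Z=\sum_{i:\,j\in S_i\subseteq Z}m_i.$$
Since $q_i(y;\xi)\ge-3\|\xi\|^2$, the hypothesis gives
$$\sum_{i:\,S_i\subseteq Z}m_iq_i(y;\xi)\le T_Z\|\xi\|^2. \tag{10}$$

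We claim that every nonempty $Z$ contains a $j$ with $\Lambda_j^Z\le T_Z/(1-4\beta'^2)$. If $y_j=0$ for some $j\in Z$, take $\xi$ in (10) to be the $j$th unit vector. Otherwise, let $W$ be a standard Gaussian vector. Set $\xi_j=\langle v_j,W\rangle/y_j$ on $Z$ and $\xi_j=0$ elsewhere, and let $p_j=\mathbb E\xi_j^2=\|v_j\|^2/y_j^2>0$ for $j\in Z$. For $S_i\subseteq Z$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle\hat y_i,\xi_{S_i}\rangle^2=\frac{\|\sum_{j\in S_i}v_j\|^2}{\|y_{S_i}\|^2}\le\beta'^2\frac{(\sum_{j\in S_i}\|v_j\|)^2}{\|y_{S_i}\|^2}\le\beta'^2\sum_{j\in S_i}p_j.$$
Taking expectations in (10) yields $(1-4\beta'^2)\sum_{j\in Z}p_j\Lambda_j^Z\le T_Z\sum_{j\in Z}p_j$, which proves the claim.

For this $j$,
$$T_{Z\setminus\{j\}}=T_Z+3\Lambda_j^Z\le\Big(1+\frac3{1-4\beta'^2}\Big)T_Z.$$
We start from the full set, where $T_Z=1$, and remove indices one at a time until we reach $T_\emptyset=1+3\sum_im_i$. Letting $\beta'\downarrow\beta$ gives the first bound.

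Now let $|S_i|\ge4$ for all $i$. After changing signs and relabeling, we may assume $y_1\ge\dots\ge y_n\ge0$. Let $\xi$ be centered with covariance $Y_{jj}=n+j$ and $Y_{jl}=-1$ for $j\ne l$. This matrix is diagonally dominant, hence positive definite.

Fix $i$ with $y_{S_i}\ne0$. Let $k=|S_i|$, and now put $p_j=y_j^2/\|y_{S_i}\|^2$. With all indices ranging over $S_i$,
$$\mathbb Eq_i\ge\sum_jY_{jj}(1-kp_j)+8\sum_{j<l}\sqrt{p_jp_l}=\sum_{j<l}\big((l-j)(p_j-p_l)+8\sqrt{p_jp_l}\big)\ge\sum_{j<l}(p_j+p_l)=k-1.$$
So $\mathbb Eq_i\ge3$, and this clearly holds also when $y_{S_i}=0$. Hence $3\sum_im_i\le\operatorname{tr}Y\le2n^2$. ■

### 7.2. Proof of Lemma 7

For positive semidefinite $Y$, define
$$h_i(Y)=\beta^2\sum_{j,l\in S_i}\sqrt{Y_{jj}Y_{ll}}-\sum_{j,l\in S_i}Y_{jl}.$$
These functions are continuous, concave and positively homogeneous. No $Y$ makes all of them positive. Otherwise, for small $t>0$, $Y+tI$ would be the Gram matrix of nonzero vectors with every ratio in (5) below $\beta$. With a trial value in place of $\beta$, the same formulation lets us compute $\beta$ by bisection and convex feasibility.

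The set of vectors that are dominated by $(h_i(Y))_i$ for some $Y\succeq0$ is a convex cone, and it misses the open positive orthant. By separation, there are $\nu_i\ge0$, not all zero, such that $\sum_i\nu_ih_i\le0$ on positive semidefinite matrices.

Choose one connected component of the hypergraph $\{S_i:\nu_i>0\}$. Let $\mathcal I$ index its edges, and let $Z$ be its vertex set. Then $h=\sum_{i\in\mathcal I}\nu_ih_i\le0$ on positive semidefinite matrices supported on $Z$. Let $Y^*$ maximize $h$ among such matrices with trace one.

Every diagonal entry of $Y^*$ on $Z$ is positive. If not, by connectivity some $S_i$ with $i\in\mathcal I$ contains $j$ and $l$ with $Y^*_{jj}=0<Y^*_{ll}$. Adding $t$ to $Y^*_{jj}$ raises $h$ by order $\sqrt t$. Restoring the trace changes it by only $O(t)$, which contradicts maximality.

Set $\bar y_j=(Y^*_{jj})^{1/4}$. The derivative of $h$ at $Y^*$ is the linear map
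$$\ell(Y)=\sum_{i\in\mathcal I}\nu_i\Big(\beta^2\|\bar y_{S_i}\|^2\sum_{j\in S_i}\frac{Y_{jj}}{\bar y_j^2}-\sum_{j,l\in S_i}Y_{jl}\Big).$$
Optimality gives $\ell(Y)\le\ell(Y^*)=h(Y^*)\le0$ for all feasible $Y$. By scaling, $\ell\le0$ on all positive semidefinite matrices supported on $Z$. Take $Y_{jl}=\bar y_j\xi_j\bar y_l\xi_l$ and $m_i=\nu_i\|\bar y_{S_i}\|^2$. With $\hat y_i$ formed from $\bar y$, we obtain
$$\sum_{i\in\mathcal I}m_i\langle\hat y_i,\xi_{S_i}\rangle^2\ge\beta^2\sum_{i\in\mathcal I}m_i\|\xi_{S_i}\|^2,$$
which is (6). ■

### 7.3. Proof of Lemma 8

Normalize $f(z^\circ)=0$. Nondegeneracy implies $P\not\equiv0$, so some agent $i_0$ has $S_{i_0}\subseteq Z$ and $c_{i_0}^\circ\ne0$. Since $P$ is homogeneous of degree $-2$, we have $\langle g,\bar y\rangle=2P(\bar y)>0$. In particular, $g\ne0$.

*The cage.* Define the scale-invariant function $\Psi(y_Z)=\langle g,y_Z\rangle\sqrt{2P(y_Z)}$. For $y_Z$ near $\bar y$,
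$$\min_{\tau>0}\big(\langle g,\tau y_Z\rangle+P(\tau y_Z)\big)=\tfrac32\Psi(y_Z)^{2/3}.$$
The minimizing $\tau$ is continuous in $y_Z$ and equals one at $\bar y$. Hence the direction of $\bar y$ is a strict local minimum of $\Psi$ among directions.

Choose a narrow closed circular cone $\mathcal C$ around $\bar y$, with its apex removed, and choose $\delta>0$, so that two properties hold:

- On $\mathcal C$, both $\langle g,y_Z\rangle$ and every coordinate of $y_Z$ are at least a positive constant times $\|y_Z\|$.
- On the lateral boundary of $\mathcal C$, $\Psi\ge(1+3\delta)\Psi(\bar y)$.

Let $\mathcal R=\{z:y_Z\in\mathcal C,\ \|z-z^\circ\|\le r\}$, with $r$ small. Below, $C$ denotes constants that do not depend on $r$ or $\theta$. Strong convexity near $z^\circ$ gives, on $\mathcal R$,
$$f\ge\langle g,y_Z\rangle>0,\qquad\|z-z^\circ\|\le C\sqrt f. \tag{11}$$
Let $R=(1+\|b\|^2)^{1/2}$. We have $\|b_i\|\ge|c_i|/\|y_{S_i}\|$ and $|c_i|\ge(1-Cr)|c_i^\circ|$. Hence $Rf\ge(1-Cr)\Psi(y_Z)$ on $\mathcal R$. For small $r$, this gives
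$$Rf\ge(1+2\delta)\Psi(\bar y)\quad\text{whenever }z\in\mathcal R\text{ and }y_Z\text{ is on the lateral boundary}. \tag{12}$$

*A gradient inequality.* Let $G=\|\nabla u(\theta)\|$ and $F=F_0$. By (3), for each $j$,
$$y_j\,\partial_{y_j}f=y_j\,\partial_{y_j}F-\sum_{i:\,j\in S_i}b_{ij}\,\partial_{b_{ij}}F. \tag{13}$$
Take $r\le1/\|M^{-1}\|$ and sum (13) over $j\in Z$. Since $\nabla_yF=-M^{-T}\nabla_xu$,
$$\langle y_Z,\nabla_{y_Z}f\rangle\le\|\nabla_xu\|+\|b\|\|\nabla_bu\|\le RG.$$
For $j\notin Z$, $|y_j|$ is bounded above and away from zero on $\mathcal R$, so (13) gives $|\partial_{y_j}f|\le CRG$. Also $R\|y_Z\|\ge|c_{i_0}|\ge1/C$. By the choice of $\mathcal C$, every $|y_j|$ is therefore at least $1/(CR)$. Hence
$$|\lambda_i|=\|\nabla_{b_i}F\|/\|y_{S_i}\|\le CRG.$$
Convexity gives $f(z)\le\langle\nabla f(z),z-z^\circ\rangle$. Together with these bounds and (11), it yields
$$f\le(1+C\sqrt f)\,RG\quad\text{on }\mathcal R. \tag{14}$$

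*Confinement.* Along the flow, $\dot f=-G^2$ and $|\dot R|\le G$. While the policy is in $\mathcal R$, (14) gives $G>0$ and
$$\frac d{dt}\log(Rf)\le\frac{G^2}f\Big(\frac f{RG}-1\Big)\le\frac{CG^2}{\sqrt f}=-2C\frac d{dt}\sqrt f.$$
Thus $Rf\le R_0f_0e^{2C\sqrt{f_0}}$, where $R_0$ and $f_0$ are the initial values.

Start at $y_Z=\eta\bar y$, with all other coordinates of the policy equal to those of $z^\circ$, and with $b_i=c_i^\circ y_{S_i}/\|y_{S_i}\|^2$. As $\eta\to0$, we have $f_0\to0$ and $R_0f_0\to\Psi(\bar y)$. For small $\eta$, the policy is interior to $\mathcal R$, and
$$R_0f_0e^{2C\sqrt{f_0}}<(1+\delta)\Psi(\bar y),\qquad C\sqrt{f_0}<r.$$
These conditions hold on an open set of initial points.

From this set, the policy cannot reach the lateral boundary, by (12). It cannot reach $\|z-z^\circ\|=r$, by (11). It cannot reach the apex $y_Z=0$, because $c_{i_0}$ stays away from zero. Finally, $\|\theta(t)-\theta(0)\|\le\sqrt{tf_0}$ excludes blow-up in finite time. So the policy remains in $\mathcal R$ forever.

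*The limit.* Suppose $f$ were bounded away from zero. Then $R$ would be bounded, and (14) would bound $G$ away from zero. This contradicts $\int G^2dt\le f_0$. Hence $f\to0$. By (11), $z\to z^\circ$, and $R\ge1/(C\|y_Z\|)\to\infty$.

On $\mathcal R$, $f$ is convex and $\lambda$ is bounded, so (4) gives $-\nabla^2u\succeq-CI$. Thus $\frac d{dt}G^2\le2CG^2$. Since $G^2$ is integrable, $G\to0$. ■

### 7.4. Proof of Theorem 12

First consider the flow with $\epsilon=0$ for $f^0=\frac12\|c-\mathbf 1\|^2$, where $c_i=b_iy_i$. Put $e_i=c_i-1$. Since $M$ is invertible, the gradient norm $G$ satisfies
$$CG^2\ge\sum_ie_i^2(b_i^2+y_i^2)\ge2\sum_ie_i^2|c_i|.$$
If $|c_i|\ge1/2$, then $e_i^2\le2e_i^2|c_i|$. Otherwise, $|e_i^2-1|\le10e_i^2|c_i|$. Therefore $\operatorname{dist}(2f^0,\mathbb Z)\le CG^2$.

As $G^2$ is integrable, $2f^0$ decreases to an integer $2f_\infty$, and eventually $f^0-f_\infty\le CG^2$. While $f^0>f_\infty$, this gives $G\le-C\frac d{dt}\sqrt{f^0-f_\infty}$. So the trajectory has finite length and converges to a stationary point.

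If $f_\infty>0$, the limit has $b_i=y_i=0$ for some $i$. It is then a strict saddle, as seen by increasing $b_i$ and $y_i$ together. By (F2), $f^0\to0$ from almost every initial point.

The initial points that reach $\{f^0<1/4\}$ thus form an open set of full measure. Choose a compact subset $E$ of probability at least $1-\delta$. By compactness and monotonicity, there is a single time $T$ such that $f^0(T)<1/4$ for all starts in $E$. At this time every $y_i$ is nonzero. Among the $2^N$ sign patterns, choose $\sigma$ such that the event $\{\theta(0)\in E,\ \operatorname{sign}y(T)=\sigma\}$ has probability at most $2^{-N}$.

Now take the quadratic game with
$$f=\frac12\|c-\mathbf 1\|^2+\frac1{4N}\|\eta y-\sigma\|^2.$$
As $(\eta,\epsilon)\to0$, its trajectories converge to those of $f^0$, uniformly over $E$ and $[0,T]$. Fix $\eta>0$ and $\epsilon_0>0$ so small that, for all starts in $E$ and all $\epsilon\le\epsilon_0$, the signs of $y(T)$ are unchanged and $F_\epsilon(T)<1/2$.

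For $t\ge T$, we then have $(c_i-1)^2<1$. So $c_i>0$, and no $y_i$ changes sign. The unique NE has $y=\sigma/\eta$. With probability at least $1-2^{-N}-\delta$, some $y_i$ has the opposite sign for all $t\ge T$. ■

## References

Sarper Aydın and Ceyhun Eksin. Policy gradient play with networked agents in Markov potential games. In *Learning for Dynamics and Control*. PMLR, 2023.

Sarper Aydın and Ceyhun Eksin. Almost sure convergence of networked policy gradient over time-varying networks in Markov potential games. *arXiv:2410.20075*, 2024.

Michel Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*. Springer, 1999.

Odile Brandière and Marie Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'IHP Probabilités et Statistiques*, 32(3), 1996.

Dongsheng Ding, Chen-Yu Wei, Kaiqing Zhang, and Mihailo Jovanović. Independent policy gradient for large-scale Markov potential games: Sharper rates, function approximation, and game-agnostic convergence. In *International Conference on Machine Learning*, 2022.

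Samuel Earnshaw. On the nature of the molecular forces which regulate the constitution of the luminiferous ether. *Transactions of the Cambridge Philosophical Society*, 7, 1842.

Cédric Josz and Xiaopeng Li. Certifying the absence of spurious local minima at infinity. *arXiv:2303.03536*, 2023.

David Karger, Rajeev Motwani, and Madhu Sudan. Approximate graph coloring by semidefinite programming. *Journal of the ACM*, 45(2), 1998.

Krzysztof Kurdyka, Tadeusz Mostowski, and Adam Parusiński. Proof of the gradient conjecture of R. Thom. *Annals of Mathematics*, 152(3), 2000.

Quoc-Tung Le, Elisa Riccietti, and Rémi Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. *SIAM Journal on Matrix Analysis and Applications*, 44(2), 2023.

Jason Lee, Ioannis Panageas, Georgios Piliouras, Max Simchowitz, Michael Jordan, and Benjamin Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176, 2019.

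Stefanos Leonardos, Will Overman, Ioannis Panageas, and Georgios Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. *arXiv:2106.01969*, 2021.

Eitan Levin, Joe Kileel, and Nicolas Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. *Mathematical Programming*, 209, 2025.

Stanisław Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In *Seminari di Geometria 1982–1983*. Università di Bologna, 1984.

Flavio Martinelli, Alexander van Meegen, Berfin Şimşek, Wulfram Gerstner, and Johanni Brea. Flat channels to infinity in neural loss landscapes. In *Advances in Neural Information Processing Systems*, 2025.

Luca Venturi, Afonso Bandeira, and Joan Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *Journal of Machine Learning Research*, 20, 2019.

Kaiqing Zhang, Alec Koppel, Hao Zhu, and Tamer Başar. Global convergence of policy gradient methods to (almost) locally optimal policies. *SIAM Journal on Control and Optimization*, 58(6), 2020.

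Runyu Zhang, Zhaolin Ren, and Na Li. Gradient play in stochastic games: Stationary points, convergence, and sample complexity. *arXiv:2106.00198*, 2021.
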